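\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amsfonts}
\usepackage{amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{A short proof of the error bound for Laplace approximations
of high-dimensional integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\subsubsection*{Summary}
A theorem of Ogden gives the order of the error series of a
Laplace approximation when each of many variables of integration
has its own effective sample size.
We give a short proof, in which a telescoping product and one
integration by parts replace the analysis of connected bipartitions.
The theorem concerns a formal series, and we show by example that
its conditions do not control the numerical remainder.
Under additional conditions, the same method bounds this
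remainder too.
\\ \\\textbf{Keywords}: Asymptotic expansion;
Effective sample size; Gaussian integration by parts

\section{Introduction}
The likelihood of a generalized linear mixed model, like many other
quantities in statistics, is an integral
\begin{equation}
  \label{eq:integral}
  L = \int_{\mathbb{R}^d} \exp\{-g(u)\}\, du
\end{equation}
whose dimension $d$ grows with the amount of data.
\cite{Shun1995} expand $\ell = \log L$ as a formal series
$\tilde\ell_1 + e_1 + e_2 + \cdots$, whose first $k$ terms make up the
order-$k$ Laplace approximation $\tilde\ell_k$.
\cite{Ogden2018} attaches an effective sample size $n_j$ to each
variable $u_j$, and shows under conditions on the derivatives of $g$ at
its minimum that the error series
$\epsilon_k = -\sum_{l \geq k} e_l$ is of order $\sum_j n_j^{-k}$.

Ogden's proof writes $e_l$ as a sum over connected bipartitions.
It establishes a product rule for arrays by an induction with three
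cases, applies this rule along a traversal of the graph of each
bipartition, and separates the sample sizes by the weighted inequality
of arithmetic and geometric means.
Our proof needs none of these steps. We sort the variables by
decreasing $n_j$, and admit them to the non-quadratic part of $g$ one
at a time. This writes the integral as a Gaussian integral times $d$
ratios. The non-quadratic terms in the $j$th ratio involve only sample
sizes of at least $n_j$, and a linear recursion for moments shows that
this ratio contributes $O_p(n_j^{-l})$ to $e_l$.

Both tools are familiar elsewhere. Replacing a graphical expansion by
ratios of partition functions is the idea of the inductive method of
\cite{Dobrushin1996}; see also \cite{Bovier2000}. The recursion comes
from Gaussian integration by parts \citep{Stein1981}. It is known in
field theory as the Dyson--Schwinger equations, which
\cite{Bovier1984} and \cite{Shen2023} combine with a priori bounds to
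control remainders. The normalization of the derivatives, and the
observation that the exponent in \eqref{eq:G} below is negative, are
from \cite{Ogden2018}.

Bounds on numerical remainders are also known under other conditions.
\cite{Isaev2023} bound the tail of a cumulant series, working through
independent variables in turn, and apply the bound to perturbed
Gaussian integrals. \cite{Katsevich2026} use polynomial changes of
variables to obtain a remainder of order $d^{k+1}/n^k$, up to
logarithmic factors, for a single sample size $n$ and derivatives
bounded in operator norm.

In Section \ref{sec:main} we state Ogden's theorem in the sense in
which the original proof establishes it, as a bound on every term of
the error series. The whole proof is in Appendix \ref{sec:proof_main}.
In Section \ref{sec:remainder} we show that the statement is false if
$\epsilon_k$ is read as the number $\tilde\ell_k - \ell$, and give
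further conditions under which it is true. The main proof does not
depend on that section.

\section{Error in the series for the log-integral}
\label{sec:main}
\subsection{The series}
Suppose that $g$ has its minimum at $\hat u$, with an invertible, hence
positive definite, Hessian $g^{(2)}$ there. The first-order Laplace
approximation is
\[\tilde\ell_1 = -g(\hat u) + \frac{d}{2}\log(2\pi)
  - \frac{1}{2}\log\det g^{(2)}.\]
Let $[d] = \{1, \ldots, d\}$. For $J \in [d]^r$, let $g_J(u)$ be the
corresponding partial derivative of order $r$, and put
$g_J = g_J(\hat u)$ and $x_J = \prod_{j \in J} x_j$, where indices are
counted with multiplicity. Given positive numbers $n_1, \ldots, n_d$,
let $f^{(r)}$ be the array of normalized derivatives
\[f_J = g_J \prod_{j \in J} n_j^{-1/r}, \qquad J \in [d]^r.\]
In the variables $x_j = n_j^{1/2}(u_j - \hat u_j)$, the Hessian of $g$
at its minimum is $f^{(2)}$, and the derivatives of order $r \geq 3$ are
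\begin{equation}
  \label{eq:G}
  G_J = f_J \prod_{j \in J} n_j^{1/r - 1/2}.
\end{equation}
We collect these in a formal power series in $t$,
\[V(x) = \sum_{r \geq 3} \frac{t^{r-2}}{r!} \sum_{J \in [d]^r} G_J x_J,\]
which at $t = 1$ is the Taylor series of $g$ from the cubic term onwards.

Put $\Sigma = [f^{(2)}]^{-1}$, and let $E$ denote expectation over
$x \sim N_d(0, \Sigma)$, with $g$ held fixed. The terms $e_l$ are
given by
\begin{equation}
  \label{eq:series}
  \log E(e^{-V}) = \sum_{l \geq 1} e_l\, t^{2l}.
\end{equation}
All operations here are carried out coefficient by coefficient, so no
question of convergence arises. Odd powers are absent because $V$ is
unchanged when $t$ and $x$ both change sign. The order-$k$
approximation and its error series are
\[\tilde\ell_k = \tilde\ell_1 + \sum_{l < k} e_l, \qquad
  \epsilon_k = -\sum_{l \geq k} e_l.\]

These are the same $e_l$ as in \cite{Ogden2018}, whose formula is the
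expansion of \eqref{eq:series} due to \cite{Shun1995}. To be precise,
the formula for Gaussian moments gives
\[E(e^{-V}) = 1 + \sum_{m \geq 1} \sum_{P, Q} t^{2(m - |P|)}
  \frac{(-1)^{|P|}}{(2m)!} \sum_{J \in [d]^{2m}}
  \prod_{p \in P} g_{J_p} \prod_{q \in Q} \big([g^{(2)}]^{-1}\big)_{J_q},\]
where $P$ partitions $[2m]$ into blocks of size at least three and $Q$
partitions it into pairs. By the exponential formula, the logarithm is
the sum of the terms in which the blocks of $P$ and $Q$ together
connect $[2m]$. We make no further use of this description.

\subsection{Asymptotic order of arrays}
\label{sec:order}
All our arrays are symmetric. For such an array $A$, of dimension
$r \geq 2$, let
\[\|A\| = \max_{j \in [d]} \sum_{I \in [d]^{r-1}} |A_{jI}|\]
be the largest absolute row sum. When $g$ is random, write
$A = O_p^*(1)$ if $\|A\| = O_p(1)$.

This is Ogden's notation, with the uniformity in $j$ made explicit.
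The original proof uses this uniformity when it sums over $j$, and
bounds for each fixed $j$ would not suffice: for
$g(u) = n\sum_j (u_j^2/2 + j u_j^4/24)$ and $n_j = n$, each fixed row
sum is bounded but $e_1 = -d(d+1)/(16n)$.

\subsection{Assumptions}
The two conditions are those of \cite{Ogden2018}.

\begin{condition}
  \label{cond:minimum}
  The function $g$ is smooth, and attains its minimum at exactly one
  point $\hat u$.
\end{condition}

\begin{condition}
  \label{cond:arrays}
  The numbers $n_1, \ldots, n_d$ are such that each of the arrays
  $\Sigma, f^{(3)}, f^{(4)}, \ldots$ is $O_p^*(1)$.
\end{condition}

\subsection{Order of the error series}
\begin{theorem}[\citealp{Ogden2018}]
  \label{thm:main}
  Under Conditions \ref{cond:minimum} and \ref{cond:arrays},
  \[e_l = O_p\Big(\sum_{j=1}^d n_j^{-l}\Big) \qquad (l = 1, 2, \ldots).\]
  Thus, for sample sizes $n_j$ bounded away from zero,
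  $\epsilon_k = O_p(\sum_{j=1}^d n_j^{-k})$ term by term, for every
  $k \geq 1$.
\end{theorem}

No relation between $d$ and the $n_j$ is required. In Appendix
\ref{sec:proof_main} we prove a deterministic form of the result: if
$\|\Sigma\|, \|f^{(3)}\|, \ldots, \|f^{(2l+2)}\|$ are at most $K$, then
\begin{equation}
  \label{eq:deterministic}
  |e_l| \leq C(l, K) \sum_{j=1}^d n_j^{-l},
\end{equation}
where $C(l, K)$ depends on $l$ and $K$ alone. A rescaling, given in
Appendix \ref{sec:moments}, shows that the theorem also holds if the
uniformity in Condition \ref{cond:arrays} is taken to mean that the row
sums have uniformly bounded moments of each order.

\section{Application to the numerical remainder}
\label{sec:remainder}
\subsection{A counterexample}
Condition \ref{cond:arrays} involves $g$ only at $\hat u$, and it does
not control $\tilde\ell_k - \ell$. Take $d = 1$ and $n_1 = n$, and
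define $g$ by
\[g\{\psi(y)\} = \frac{n y^2}{2}, \qquad
  \psi(y) = y + \frac{n^n}{2\,(2n-1)!!}\, \frac{y^{2n+1}}{2n+1}.\]
Since $\psi$ is a polynomial with $\psi' \geq 1$, the function $g$ is
analytic on $\mathbb{R}$ and has its only minimum at zero. Near zero,
$g(u) = nu^2/2 + O(u^{2n+2})$. Hence $f^{(2)} = 1$ and $f^{(r)} = 0$ for
$3 \leq r \leq 2n+1$, so both conditions hold as $n \to \infty$, and
$\tilde\ell_k = \tilde\ell_1 = \frac12\log(2\pi/n)$ once $n \geq k$.
However, substituting $u = \psi(y)$ gives, for $t > 0$,
\begin{equation}
  \label{eq:example}
  \int_{-\infty}^\infty \exp\{-g(u)/t^2\}\, du
  = t\,(2\pi/n)^{1/2}\,(1 + t^{2n}/2).
\end{equation}
Taking $t = 1$, we find $\tilde\ell_k - \ell = -\log(3/2)$ for all
$n \geq k$. Adding $n\sum_{j=2}^d u_j^2/2$ to $g$ gives the same
remainder in any dimension.

It would not help to assume that the series converges to $\ell$.
Comparing \eqref{eq:example} with its classical Laplace expansion as
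$t \to 0$ gives $\sum_l e_l t^{2l} = \log(1 + t^{2n}/2)$, so in this
example the series does converge to $\ell$.

\subsection{A bound for the remainder}
To bound the remainder, we extend Condition \ref{cond:arrays} from
$\hat u$ to the box
\[B = \{u : |u_j - \hat u_j| \leq n_j^{-1/3} \text{ for all } j\}.\]
Write $L_B = \int_B \exp\{-g(u)\}\,du$, and let $\bar f^{(r)}$ have
entries
$\bar f_J = \sup_{u \in B}|g_J(u)| \prod_{j \in J} n_j^{-1/r}$.

\begin{condition}
  \label{cond:box}
  We have $\bar f^{(r)} = O_p^*(1)$ for $3 \leq r \leq 2k+2$, and
  $\sum_j n_j^{-\kappa} \to 0$ for some $\kappa > 0$.
\end{condition}

The last requirement lets $d$ grow like any power of $\min_j n_j$.

\begin{theorem}
  \label{thm:remainder}
  Under Conditions \ref{cond:minimum}--\ref{cond:box},
  \[\tilde\ell_k - \log L_B = O_p\Big(\sum_{j=1}^d n_j^{-k}\Big).\]
  Consequently $\tilde\ell_k - \ell$ is $O_p(\sum_j n_j^{-k})$ if and
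  only if $\log(L/L_B)$ is.
\end{theorem}

The proof is in Appendix \ref{sec:proof_remainder}. As in fixed
dimension, what is left to check in a particular model is that little
of the integral lies far from $\hat u$.

\begin{appendices}

\section{Proof of main result}
\label{sec:proof_main}

Fix $l$, and let $K$ be as in \eqref{eq:deterministic}. Write $[A]_s$
for the coefficient of $t^s$ in a series $A$; only $s \leq 2l$ will be
needed. For a polynomial $p$, let $|p|_1$ be the sum of the absolute
values of its coefficients, so that $|pp'|_1 \leq |p|_1 |p'|_1$.

Label the variables so that $n_1 \geq \cdots \geq n_d$, and put
\[V_j(x) = V(x_1, \ldots, x_j, 0, \ldots, 0), \qquad
  D_j = V_j - V_{j-1}, \qquad
  \langle A \rangle_j = \frac{E(A e^{-V_j})}{E(e^{-V_j})}.\]
A term $G_J x_J$ of degree $r = s + 2$ in $V_j$ involves only sample
sizes of at least $n_j$, so $|G_J| \leq |f_J|\, n_j^{-s/2}$ by
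\eqref{eq:G}. The derivative $\partial_b = \partial/\partial x_b$ takes
$\sum_J G_J x_J/r!$ to $\sum_I G_{bI} x_I/(r-1)!$. Hence, for every $b$,
\begin{equation}
  \label{eq:gradient}
  \big|[\partial_b V_j]_s\big|_1 \leq K n_j^{-s/2}.
\end{equation}

\begin{lemma}
  \label{lemma:moments}
  For $J \in [d]^q$, we have
  $[\langle x_J \rangle_j]_s = O(n_j^{-s/2})$, with a constant depending
  only on $q$, $s$ and $K$.
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
  We have $\langle e^{D_j} \rangle_j = E(e^{-V_{j-1}})/E(e^{-V_j})$,
  with $V_0 = 0$ and $V_d = V$, so
  \begin{equation}
    \label{eq:telescope}
    \log E(e^{-V}) = -\sum_{j=1}^d \log \langle e^{D_j} \rangle_j.
  \end{equation}
  The series $D_j$ is the integral of $\partial_j V_j$ from $0$ to
  $x_j$. This integration does not increase $|\cdot|_1$, so
  $|[D_j]_s|_1 \leq K n_j^{-s/2}$ by \eqref{eq:gradient}.
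  Now $[e^{D_j}]_s$ is a fixed linear combination of products
  $[D_j]_{s_1} \cdots [D_j]_{s_i}$ with positive indices summing to $s$.
  It therefore has degree at most $3s$ and norm $O(n_j^{-s/2})$.
  By Lemma \ref{lemma:moments},
  \[\big[\langle e^{D_j} \rangle_j\big]_s
    = \sum_{i=0}^s \big[\big\langle [e^{D_j}]_i \big\rangle_j\big]_{s-i}
    = O(n_j^{-s/2}).\]
  The series $\langle e^{D_j} \rangle_j$ has constant term $1$, so
  expanding its logarithm into products in the same way gives
  $[\log\langle e^{D_j} \rangle_j]_s = O(n_j^{-s/2})$. All the constants
  depend only on $s$ and $K$. Taking the coefficient of $t^{2l}$ in
  \eqref{eq:telescope} proves \eqref{eq:deterministic}. By Condition
  \ref{cond:arrays}, its hypothesis holds with probability as near to
  one as we please when $K$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:moments}]
  For a polynomial $h$, integration by parts gives
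  $E(x_a h) = \sum_b \Sigma_{ab} E(\partial_b h)$. Applying this to each
  coefficient of $p e^{-V_j}$, for a monomial $p$, we obtain
  \begin{equation}
    \label{eq:parts}
    \langle x_a p \rangle_j
    = \sum_{b=1}^d \Sigma_{ab}
      \langle \partial_b p - p\, \partial_b V_j \rangle_j.
  \end{equation}
  Let $\mu(q, s) = n_j^{s/2} \max_{J \in [d]^q} |[\langle x_J \rangle_j]_s|$.
  Since $\langle 1 \rangle_j = 1$, we have $\mu(0, s) \leq 1$.
  For $q \geq 1$, take $p$ of degree $q - 1$. Then $\partial_b p$ is a
  monomial of degree $q - 2$ times a factor of at most $q - 1$, and
  $p\,[\partial_b V_j]_i$ is homogeneous of degree $q + i$. So
  \eqref{eq:parts}, \eqref{eq:gradient} and $\|\Sigma\| \leq K$ give
  \[\mu(q, s) \leq K(q-1)\,\mu(q-2, s) + K^2 \sum_{i=1}^s \mu(q+i, s-i),\]
  where the first term is absent if $q = 1$. Every term on the right has
  a smaller value of $q + 2s$, and the lemma follows by induction on this
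  number.
\end{proof}

\section{Proofs of additional results}

\subsection{Row sums with bounded moments}
\label{sec:moments}
Let $R_j$ be the largest of $1$ and the $j$th absolute row sums of
$\Sigma, f^{(3)}, \ldots, f^{(2l+2)}$. Put $n_j' = n_j/R_j^{12}$ and
$f_J' = f_J/\prod_{j \in J} R_j$. In the variables $x_j/R_j$, the
covariance is $\Sigma'_{ab} = \Sigma_{ab}/(R_a R_b)$, and $G_J$ becomes
$G_J' = G_J \prod_{j \in J} R_j$. For $3 \leq r \leq 2l+2$, the arrays
$\Sigma'$ and $f'^{(r)}$ have norm at most $1$, and
\[|G_J'| \leq |f_J'| \prod_{j \in J} (n_j')^{1/r - 1/2}\]
because $12(1/2 - 1/r) \geq 2$. Appendix \ref{sec:proof_main} uses
\eqref{eq:G} only through an inequality of this form, so
\[|e_l| \leq C(l, 1) \sum_{j=1}^d R_j^{12 l}\, n_j^{-l}.\]
If the expectations of $R_j^{12l}$ over the data are uniformly bounded,
Markov's inequality gives $e_l = O_p(\sum_j n_j^{-l})$.

\subsection{The numerical remainder}
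\label{sec:proof_remainder}

\begin{proof}[Proof of Theorem \ref{thm:remainder}]
  We keep the notation of Appendix \ref{sec:proof_main}, with $l = k$.
  We may assume that all $n_j \geq 1$, and that $\|\Sigma\|$ and
  $\|\bar f^{(3)}\|, \ldots, \|\bar f^{(2k+2)}\|$ are at most $K$.
  Constants below depend only on $k$, $K$ and the degrees and exponents
  in question.

  \emph{Step 1: truncation.}
  In the variables $x$, the box $B$ is given by $|x_a| \leq n_a^{1/6}$.
  Let $y_a$ be the point of $[-n_a^{1/6}, n_a^{1/6}]$ nearest to $x_a$,
  and put
  \[v(x) = g(u) - g(\hat u) - \tfrac12 x^T f^{(2)} x, \qquad
    w_j(x) = v(y_1, \ldots, y_j, 0, \ldots, 0).\]
  Write $\Delta_j = w_j - w_{j-1}$. On $B$, Taylor's theorem gives
  \[|\partial_b v(x)|
    \leq \tfrac12 \sum_{a, c} \bar f_{abc}\,(n_a n_b n_c)^{-1/6} |x_a x_c|
    \leq K n_b^{-1/6}.\]
  Thus $w_j$ is bounded and Lipschitz, $|\partial_b w_j| \leq K$ almost
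  everywhere, and $|\Delta_j| \leq K$.

  Let $\pi_j$ be the distribution with density proportional to $e^{-w_j}$
  with respect to $N_d(0, \Sigma)$. Let $E_j$ be its expectation, and put
  $\|\alpha\|_m = (E_j |\alpha|^m)^{1/m}$. Integration by parts gives
  \begin{equation}
    \label{eq:parts_exact}
    E_j(x_a p) = \sum_{b=1}^d \Sigma_{ab}\,
      E_j(\partial_b p - p\,\partial_b w_j).
  \end{equation}
  For even $m$, taking $p = x_a^{m-1}$ and using H\"older's inequality
  gives $\|x_a\|_m^2 \leq K(m-1) + K^2 \|x_a\|_m$, so
  $\|x_a\|_m = O(1)$. It follows that, for all fixed $m$ and $M$ and all
  polynomials $p$ of bounded degree,
  \begin{equation}
    \label{eq:apriori}
    \|p\|_m = O(|p|_1), \qquad
    \pi_j\big(|x_a| \geq n_a^{1/6}\big) = O(n_a^{-M}).
  \end{equation}

  \emph{Step 2: Taylor expansion.}
  Fix $j$, and put $\delta = n_j^{-1/2}$. For a function $\alpha$ and a
  series $A$, write $\alpha \approx A$ if each $[A]_s$ with $s < 2k$ is a
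  polynomial of bounded degree with $|[A]_s|_1 = O(\delta^s)$, and
  \[\Big\|\alpha - \sum_{s < 2k} [A]_s \Big\|_m = O(\delta^{2k})
    \quad \text{for each fixed $m$.}\]
  By \eqref{eq:apriori} and H\"older's inequality, this relation respects
  sums and products. Suppose also that $[A]_0 = 0$, and that $h$ is
  smooth on a fixed compact interval containing zero and the values of
  $\alpha$. Then $h(\alpha) \approx h(A)$, because $h(\alpha)$ differs
  from its Taylor polynomial by $O(|\alpha|^{2k})$, and
  $\|\alpha\|_m = O(\delta)$ for each $m$.

  We claim that
  \begin{equation}
    \label{eq:matching}
    \partial_b w_j \approx \partial_b V_j, \qquad \Delta_j \approx D_j.
  \end{equation}
  The coefficient bounds were proved in Appendix \ref{sec:proof_main}.
  Both derivatives vanish if $b > j$. If $b \leq j$, and $z \in B$ has
  $z_a = 0$ for $a > j$, Taylor's theorem gives
  \begin{equation}
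    \label{eq:taylor}
    \Big|\partial_b v(z) - \sum_{s < 2k} [\partial_b V_j]_s(z)\Big|
    \leq \delta^{2k} \sum_{I \in [d]^{2k+1}} \bar f_{bI}\, |z_I|.
  \end{equation}
  Take $z = (y_1, \ldots, y_j, 0, \ldots, 0)$. Since $|z_I| \leq |x_I|$,
  the right side has $\|\cdot\|_m$ norm $O(\delta^{2k})$ by
  \eqref{eq:apriori}. Almost everywhere
  $\partial_b w_j(x) = \chi_b\, \partial_b v(z)$, where $\chi_b$ is the
  indicator of $|x_b| < n_b^{1/6}$, so it remains to replace each term
  $\chi_b y_I$ of the Taylor polynomial by $x_I$. The difference is at
  most $|x_I|$ in modulus, and vanishes unless $|x_a| \geq n_a^{1/6}$ for
  $a = b$ or some $a \in I$. All these indices are at most $j$, so this
  event has probability $O(n_j^{-M})$ for every $M$. By the
  Cauchy--Schwarz inequality and \eqref{eq:gradient}, the total change
  has norm $O(\delta^{2k})$. This proves the first relation.
  For the second, take $b = j$ in \eqref{eq:taylor} and integrate over
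  $z_j$ from $0$ to $y_j$. This multiplies the bound by at most $|x_j|$,
  and we replace $y_I$ by $x_I$ as before.

  \emph{Step 3: the recursion.}
  For $1 \leq N \leq 2k$, let
  \[\rho(q, N) = \delta^{-N} \max_{J \in [d]^q}
    \Big|E_j(x_J) - \sum_{s < N} [\langle x_J \rangle_j]_s\Big|,\]
  so that $\rho(0, N) = 0$. By \eqref{eq:matching}, replacing
  $\partial_b w_j$ in \eqref{eq:parts_exact} by
  $\sum_{i < N} [\partial_b V_j]_i$ makes an error $O(\delta^N)$.
  Subtracting the coefficients of $t^0, \ldots, t^{N-1}$ in
  \eqref{eq:parts} then gives
  \[\rho(q, N) \leq K(q-1)\,\rho(q-2, N)
    + K^2 \sum_{i=1}^{N-1} \rho(q+i, N-i) + O(1).\]
  Induction on $q + 2N$ shows that $\rho(q, N) = O(1)$. Applying this to
  the monomials of $[A]_s$ with $N = 2k - s$, and using Lemma
  \ref{lemma:moments} for the coefficient bounds, we see that
  $\alpha \approx A$ implies $E_j(\alpha) \approx \langle A \rangle_j$.

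  \emph{Step 4: summation.}
  Since $|\Delta_j| \leq K$, Step 2 gives $e^{\Delta_j} \approx e^{D_j}$,
  and Step 3 gives $E_j(e^{\Delta_j}) \approx \langle e^{D_j} \rangle_j$.
  The left side lies in $[e^{-K}, e^K]$, so we may subtract $1$ and apply
  $h(z) = \log(1+z)$ to obtain
  \[\log E_j(e^{\Delta_j})
    = \sum_{s < 2k} \big[\log \langle e^{D_j} \rangle_j\big]_s
      + O(n_j^{-k}).\]
  As $E_j(e^{\Delta_j}) = E(e^{-w_{j-1}})/E(e^{-w_j})$, summing over $j$
  and using \eqref{eq:telescope} gives
  \[\log E(e^{-w_d}) = \sum_{l < k} e_l + O\Big(\sum_j n_j^{-k}\Big).\]
  Finally, $w_d = v$ on $B$, so
  $L_B = \exp(\tilde\ell_1)\, E(e^{-w_d})\, \pi_d(B)$.
  With $M = \max(k, \kappa)$, \eqref{eq:apriori} gives
  $1 - \pi_d(B) = O(\sum_j n_j^{-M})$, which tends to zero. Hence
  $\log \pi_d(B) = O(\sum_j n_j^{-k})$, and the theorem follows.
\end{proof}

\end{appendices}

\end{document}
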